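# Sum-max Bandits Beyond $1-1/e$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bandit algorithms that select $M$ out of $K$ arms under submodular rewards usually compete with a fraction $1-1/e$ of the optimum. For general submodular functions, beating this fraction can take a number of rounds exponential in $K$, even with unlimited computation. We show that sum-max functions behave differently. For every fixed $\varepsilon>0$ and every $M$, nonstochastic sum-max bandits admit $(1-\varepsilon)$-regret at most $\exp(\widetilde{\mathcal O}(K^{1/4}))$, independently of the horizon and of the number of rows defining the rewards. When $M$ is a constant fraction of $K$, the regret is polynomial in $K$. In this regime we also turn any offline approximation algorithm for maximum coverage into a bandit algorithm with polynomial overhead, losing only $\varepsilon$ in the ratio. Pseudo-concavity, the property used in earlier work on sum-max functions, provably does not suffice for such an approximation scheme.

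## 1 INTRODUCTION

Consider an advertiser who can reach each user on at most $M$ out of $K$ channels, and who only sees whether a sale took place. Pasteris et al. (2024) placed this problem, together with bandit versions of hitting set and facility location, in the class of *sum-max bandits*. They gave an efficient algorithm with $\gamma_M$-regret $\widetilde{\mathcal O}(\sqrt{MKT})$, where $\gamma_M=1-(1-1/M)^M$ tends to $1-1/e$. Nikolaou and Terzi (2026) have since obtained $(1-1/e)$-regret of order $\sqrt T$ for all monotone submodular rewards, so this rate no longer sets sum-max functions apart.

These guarantees allow the learner to lose more than a third of the optimal reward forever. For general submodular functions the loss is forced by lack of information: a good set can be hidden from exponentially many queries (Nemhauser and Wolsey, 1978). For sum-max functions, the hardness result of Pasteris et al. is only computational. Simchowitz et al. (2016) showed that the advertiser may have to try essentially all $\binom KM$ sets, but the gap in their construction is exponentially small in $M$. They asked whether moderate gaps allow one to avoid this search in favorable cases.

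We show that it can always be avoided. Our main result is a learner whose $(1-\varepsilon)$-regret, on any sequence of sum-max functions, is at most
$$
\exp\Big(\widetilde{\mathcal O}\big(\sqrt{\min\{M,\;K/(\varepsilon M)\}}\big)\Big)\;\le\;\exp\Big(\widetilde{\mathcal O}\big((K/\varepsilon)^{1/4}\big)\Big).
$$
For comparison, we show that the pseudo-concave submodular functions covered by the analysis of Pasteris et al. can force regret $\exp(\Omega(K))$ at every fixed ratio above $1-1/e$.

When $M\ge cK$ for a constant $c>0$, we obtain polynomial $(1-\varepsilon)$-regret with an explicit algorithm. It uses a maximum coverage solver as a black box, and an $\alpha$-approximate solver gives the ratio $\alpha-\varepsilon$. Hence the polynomial-time approximation threshold of the bandit problem equals that of the offline problem. For $M=K/2$ this gives an efficient learner with ratio $0.753$, while no learner with polynomial regret beats $3/4$ on general submodular functions.

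Our results do not settle the question completely. The learner for general $M$ is not efficient, and we do not know whether its regret can be made polynomial for all $M$.

We now outline the main argument. By the minimax theorem, we may assume that the comparator $S$ is drawn from a known prior. It then suffices to show that, whenever no playable set is informative about $S$, some playable set is almost as good as $S$. Adding $\varepsilon M$ random arms satisfies nearly every user who likes many more than $K/(\varepsilon M)$ arms. On the remaining users, the reward is close to a polynomial of degree about $\sqrt{K/(\varepsilon M)}$.

The learner cannot observe this polynomial, because the feedback does not say which kind of user has arrived. We therefore use it only to bound a dimension, which yields a short list of playable sets whose rewards approximately span all the others. This approximation holds on average over users, and conditioning on $S$ could destroy it. We repair it by turning it into a pointwise upper bound. That bound involves sets of size up to $3M$, which we control by analytic continuation.

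## 2 SUM-MAX FUNCTIONS

We recall two definitions from Pasteris et al. (2024).

**Definition 2.1.** A function $r:2^{[K]}\to\mathbb R$ is *sum-max* if there is a matrix $V\in\mathbb R^{N\times K}$, for some $N$, such that $r(A)=\sum_k\max_{i\in A}V_{k,i}$ for all $A\ne\emptyset$, and $r(\emptyset)\le\sum_k\min_iV_{k,i}$.

**Definition 2.2.** A function $r$ is *pseudo-concave* if $\sum_{a,b}x_ax_b\,r(A\cup\{a,b\})\le0$ for every $A\subseteq[K]$ and every $x\in\mathbb R^K$ with $\sum_ax_a=0$.

For $A,X\subseteq[K]$ let
$$
f_A(X):=\mathbb 1[A\cap X=\emptyset],\qquad h_A(X):=1-f_A(X).
$$
We think of $X$ as the set of arms that a user likes. We will often use the identities
$$
f_Af_B=f_{A\cup B},\qquad \mathbb 1[I\subseteq X]=\sum_{J\subseteq I}(-1)^{|J|}f_J(X).\tag{1}
$$
The following standard representation is the only property of sum-max functions that we need.

**Lemma 2.3.** If $r:2^{[K]}\to[0,1]$ is sum-max, there is a distribution $\nu$ on $2^{[K]}$ with $r(A)=\mathbb E_{X\sim\nu}[h_A(X)]$ for all $A\neq\emptyset$.

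*Proof.* Let $a_k$ and $b_k$ be the smallest and largest entries of row $k$. For $A\neq\emptyset$,
$$
\max_{i\in A}V_{k,i}=a_k+\int_{a_k}^{b_k}h_A(\{i:V_{k,i}>z\})\,dz .
$$
The integrals define a nonnegative measure on $2^{[K]}$. Add the mass $\sum_ka_k\ge r(\emptyset)\ge0$ at $X=[K]$. The total mass is now $r([K])\le1$, and we put the remainder at $X=\emptyset$. ∎

From now on we assume $r(\emptyset)=0$, so that the lemma holds for all $A$. The learner can simulate this change, which leaves the optimum unchanged and can only lower its reward.

## 3 ADDITIONAL RELATED WORK

Nonstochastic submodular bandits go back to Streeter and Golovin (2008). Running Exp3 (Auer et al., 2002) over all feasible sets gives ratio one, with regret of order $\sqrt{\binom KMT}$ up to logarithmic factors. The lower bounds of Simchowitz et al. (2016) show that an exponential dependence on $M$ cannot be avoided at ratio exactly one. Han et al. (2021) prove related bounds for other nonlinear rewards. Beating $1-1/e$ by a constant for all $K$ and $M$ is NP-hard even offline (Feige, 1998).

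The closest work to Section 5 is that of Filmus et al. (2025), who separate coverage from submodular maximization when $M=K/2$. The idea of mixing in uniformly random arms and recovering only the weights $\nu(X)$ of small sets $X$ appears there. They work with an exact value oracle for a fixed function and no limit on the size of the queries. In that model, their truncation readily gives a query-efficient approximation scheme for $M\ge cK$. We have one feasible query per round, and the function changes adversarially. Our use of an approximation oracle follows Kakade et al. (2009), Garber (2017), and Hazan et al. (2018).

The main analysis borrows several tools:

- The Bayesian reduction follows Russo and Van Roy (2016) and Bubeck et al. (2015).
- The $\sqrt M$ half of our bound is a direct application of approximate inclusion–exclusion (Linial and Nisan, 1990). The work lies in the other half.
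- The pointwise upper bound adapts a construction from Razborov's (2009) proof of the theorem of Bazzi (2009).
- The determinant argument is familiar from kernel bandits (Srinivas et al., 2010).
- Analytic continuation was used in a similar way for population recovery by Moitra and Saks (2013).

The exponent $1/4$ also appears in the quantum communication complexity of disjointness under product distributions (Bottesch et al., 2015). We do not use that result.

## 4 MAIN RESULT

The learner knows $K$, the budget $1\le M\le K$, and the horizon $T$. A set is *feasible* if it has at most $M$ elements. An oblivious adversary fixes sum-max functions $r_1,\dots,r_T:2^{[K]}\to[0,1]$, with no bound on their numbers of rows. On each trial $t\in[T]$:

1. The learner chooses a feasible set $A_t\subseteq[K]$.
2. The learner receives and observes $r_t(A_t)$, and observes nothing else.

Let $\mathrm{OPT}:=\max_{|S|\le M}\sum_tr_t(S)$. The *$\alpha$-regret* is $\alpha\,\mathrm{OPT}-\mathbb E\sum_tr_t(A_t)$. For $\varepsilon\in(0,1)$ define
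$$
D:=\sqrt{\min\Big\{M,\frac{K}{\varepsilon M}\Big\}},\qquad \ell:=\ln\frac{3K}{\varepsilon},
$$
and note that $1\le D\le(K/\varepsilon)^{1/4}$.

**Theorem 4.1.** There is an absolute constant $C$ such that, for all $K,M,T$ and $\varepsilon\in(0,1)$, some learner satisfies
$$
\mathbb E\sum_{t\in[T]}r_t(A_t)\;\ge\;(1-\varepsilon)\,\mathrm{OPT}-\exp\big(CD\ell^4\big)
$$
on every sequence of sum-max functions with values in $[0,1]$.

*Proof.* See Section 6. ∎

The bound is quasi-polynomial for fixed $\varepsilon$ whenever $M$ or $K/M$ is polylogarithmic in $K$. We next show that no such theorem follows from pseudo-concavity and submodularity. The instance is of the type used by Nemhauser and Wolsey (1978), and our observation is that it is pseudo-concave.

**Theorem 4.2.** Let $\varepsilon\in(0,1)$, $M\ge2$, $K\ge eM/\varepsilon$, and $T\le\varepsilon\big(\frac{\varepsilon K}{eM}\big)^{\varepsilon M}$. For every learner there is a monotone, submodular and pseudo-concave $r:2^{[K]}\to[0,1]$ such that, when $r_t=r$ for all $t$,
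$$
\mathrm{OPT}\ge(1-\varepsilon)T\qquad\text{and}\qquad\mathbb E\sum_{t\in[T]}r(A_t)\le(\gamma_M+\varepsilon)T .
$$

The proof is in Appendix B. Taking $K=\lceil 2eM/\varepsilon\rceil$ with $\varepsilon$ small shows that, on this larger class, every fixed ratio above $1-1/e$ incurs regret $\exp(\Omega(K))$.

## 5 LINEAR BUDGETS

In this section $c,\varepsilon\in(0,1)$ are constants and $M\ge cK$. An *$\alpha$-oracle*, with $\alpha\in(0,1]$, is an $\alpha$-approximation algorithm for weighted maximum coverage with $K$ sets and budget $M$. Put
$$
\rho:=\frac\varepsilon6,\qquad\delta:=\frac{c\varepsilon}{12},\qquad L:=\Big\lceil\frac{\ln(1/\rho)}{c\rho}\Big\rceil .
$$
Let $\mathcal I$ be the family of nonempty sets of at most $L$ arms, and let $n:=|\mathcal I|\le K^L$. For a set $S$ let $\chi(S):=(h_S(I))_{I\in\mathcal I}$. Given weights $u\in\mathbb R_+^{\mathcal I}$, the oracle returns a feasible $S$ with $u\cdot\chi(S)\ge\alpha\,u\cdot\chi(S')$ for every feasible $S'$.

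The algorithm has two ingredients, both proved in Appendix C. The first estimates the weight of each small set from one feasible play.

**Lemma 5.1.** There are constants $B$ and $K_0$, depending only on $c$ and $\varepsilon$, with the following property for $K\ge K_0$. For each $I\in\mathcal I$ one can efficiently sample a feasible set $A_I$ and a number $\xi_I\in[-B,B]$ such that, for all $r$ and $\nu$ as in Lemma 2.3,
$$
\sum_{I\in\mathcal I}\big|\mathbb E[\xi_I\,r(A_I)]-\nu(I)\big|\le\delta\,r([K]).
$$

The second ingredient replaces the projection step of gradient ascent.

**Lemma 5.2.** Given $\tilde y\in[0,1]^{\mathcal I}$, with $\mathcal O(n^2/\delta^4)$ oracle calls one can compute $y\in[0,1]^{\mathcal I}$ and a distribution $\pi$ on feasible sets such that:

1. $\|y-\alpha\chi(S)\|_2\le\|\tilde y-\alpha\chi(S)\|_2$ for every feasible $S$.
2. $\mathbb E_{S\sim\pi}[\chi(S)]\ge y-\delta$ in every coordinate.

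> **Algorithm 1**
>
> Set $\eta:=2\delta\rho/(nB)^2$ and $\tilde y_1:=0$. For $t=1,\dots,T$:
>
> 1. Compute $(y_t,\pi_t)$ from $\tilde y_t$ by Lemma 5.2.
> 2. With probability $1-\rho$, draw $S\sim\pi_t$ and pad it to $M$ arms. Remove $\lceil\rho M\rceil$ of them uniformly at random, add $\lceil\rho M\rceil$ independent uniform draws from $[K]$, and play the resulting set. Set $g_t:=0$.
> 3. Otherwise, draw $I\in\mathcal I$ uniformly, draw $(A_I,\xi_I)$ by Lemma 5.1, and play $A_I$. Set $g_t:=(n/\rho)\,\xi_I\,r_t(A_I)\,e_I$, where $e_I$ is the unit vector of coordinate $I$.
> 4. Obtain $\tilde y_{t+1}$ by clipping each coordinate of $y_t+\eta g_t$ to $[0,1]$.

**Theorem 5.3.** Fix $c,\varepsilon\in(0,1)$. For all sufficiently large $K$, all $M\ge cK$ and all $T$, Algorithm 1 with an $\alpha$-oracle satisfies
$$
\mathbb E\sum_{t\in[T]}r_t(A_t)\ge(\alpha-\varepsilon)\,\mathrm{OPT}-\mathcal O(K^{3L}).
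$$
It uses $K^{\mathcal O(L)}$ oracle calls and arithmetic operations per trial. In particular, an exact oracle gives $(1-\varepsilon)$-regret polynomial in $K$.

*Proof.* Let $\nu_t$ represent $r_t$, and define
$$
\theta_t:=(\nu_t(I))_{I\in\mathcal I},\qquad b_t:=\nu_t(|X|>L),\qquad m_t:=r_t([K]),\qquad \bar x_t:=\mathbb E_{S\sim\pi_t}\chi(S).
$$
Take $K$ large enough that $\lceil\rho M\rceil\le2\rho M$. In Step 2, a set $X$ that meets $S$ is hit with probability at least $1-2\rho$. A set with $|X|>L$ is hit with probability at least $1-e^{-Lc\rho}\ge1-\rho$. So the expected reward on trial $t$, given $\pi_t$, is at least
$$
(1-3\rho)(b_t+\theta_t\cdot\bar x_t).\tag{2}
$$

Let $S^*$ be optimal and $z:=\alpha\chi(S^*)$. Then $\sum_t(b_t+\theta_t\cdot z)\ge\alpha\,\mathrm{OPT}$. Neither clipping nor Step 1 increases the distance to $z$, so
$$
\|y_{t+1}-z\|_2^2\le\|y_t-z\|_2^2-2\eta\,g_t\cdot(z-y_t)+\eta^2\|g_t\|_2^2 .
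$$
Since $\mathbb E\|g_t\|_2^2\le(nB)^2m_t/\rho$, summing gives
$$
\mathbb E\sum_tg_t\cdot(z-y_t)\le\frac n{2\eta}+\delta\sum_tm_t .
$$
By Lemma 5.1, replacing $g_t$ with $\theta_t$ costs at most $\delta m_t$ in expectation. By Lemma 5.2, replacing $y_t$ with $\bar x_t$ costs at most another $\delta m_t$.

Splitting $[K]$ into at most $2/c$ feasible sets shows that $\sum_tm_t\le(2/c)\,\mathrm{OPT}$. Therefore
$$
\mathbb E\sum_t(b_t+\theta_t\cdot\bar x_t)\ge\Big(\alpha-\frac\varepsilon2\Big)\mathrm{OPT}-\frac n{2\eta}.
$$
The result follows from (2), because $3\rho=\varepsilon/2$ and $n/(2\eta)=\mathcal O(K^{3L})$. ∎

A randomized oracle with expected ratio $\alpha$ also works, at the price of another $\varepsilon$. One run reaches ratio $\alpha-\varepsilon$ with probability at least $\varepsilon$. If we keep the best of $\mathcal O(\ln(Kt))$ runs, then all calls on trial $t$ succeed except with probability $t^{-2}$. A failure affects only part 1 of Lemma 5.2, and raises $\|y_t-z\|_2^2$ by at most $n$. Hence the additive term at most triples.

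Theorem 5.3 has a converse. Suppose a polynomial-time learner has $\alpha$-regret $\mathrm{poly}(K)\,T^s$ for a constant $s<1$. Run it on a fixed coverage function scaled so that $r([K])=1$, whose optimum is then at least $1/K$. After polynomially many trials, the best set played has expected ratio at least $\alpha-\varepsilon$. So, for every fixed value of $M/K$, the bandit and offline problems have the same randomized polynomial-time threshold.

For $M=K/2$, Filmus et al. (2025, Theorem 1.5) give a polynomial-time oracle with ratio $0.7533-o(1)$. For monotone submodular functions with $M=K/2$, any fixed ratio above $3/4$ needs exponentially many value queries (Vondrák, 2013; Filmus et al., 2025, Theorem 1.4). Thus the two bandit problems are separated even for efficient learners.

## 6 ANALYSIS

We now prove Theorem 4.1. We fix $\varepsilon\le1/6$ and bound the $(1-6\varepsilon)$-regret, which suffices after rescaling $\varepsilon$. All constants hidden in this section and in Appendix A are absolute. The parameters of Section 5 are no longer in use.

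Consider any jointly distributed pair $(S,X)$ of subsets of $[K]$, with $S$ feasible. It will be the comparator and the current user, under the learner's posterior. Let $X'$ have the law of $X$ and be independent of $S$.

**Definition 6.1.** For $\phi:2^{[K]}\to\mathbb R$ let
$$
\operatorname{dep}(\phi):=\mathbb E\big|\,\mathbb E[\phi(X)\mid S]-\mathbb E[\phi(X)]\,\big| .
$$
In addition, let
$$
v(A):=\mathbb E[h_A(X)],\qquad v^*:=\max_{|A|\le M}v(A),\qquad m:=\mathbb P[X\ne\emptyset],\qquad\tau:=\max_{|A|\le M}\operatorname{dep}(f_A).
$$

Here $v^*$ is the best expected reward available to the learner, and $\tau$ measures how much one play can reveal about $S$. The map $\operatorname{dep}$ is a seminorm that vanishes on constants. We have $m\le Kv^*$, and $\operatorname{dep}(f_A)=\operatorname{dep}(h_A)\le2m$ for all $A$.

**Definition 6.2.** A number $\Gamma\ge1$ is *admissible* if, for every pair $(S,X)$ with $m>0$,
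$$
\tau\le m/\Gamma\quad\Longrightarrow\quad\mathbb E[h_S(X)]\le(1+4\varepsilon)v^* .
$$

The next lemma reduces regret minimization to this single-trial property.

**Lemma 6.3.** If $\Gamma$ is admissible, then for every $T$ some learner has $(1-6\varepsilon)$-regret at most $K\Gamma^2/\varepsilon^2$.

*Proof.* See Appendix A.1. ∎

Since $\mathbb E[h_S(X')]\le v^*$, our task is to replace $X$ by $X'$. Suppose that $\phi_S=\sum_{j\le J}c_j(S)\psi_j$, where the functions $\psi_j$ do not depend on $S$ and $|c_j(S)|\le\bar c$. Conditioning on $S$ gives
$$
\big|\mathbb E[\phi_S(X)]-\mathbb E[\phi_S(X')]\big|\le\bar c\,J\max_j\operatorname{dep}(\psi_j).\tag{3}
$$
We therefore look for short expansions. They come from the following classical fact.

**Lemma 6.4.** For $\beta\in(0,1)$ and $d\in\mathbb N$ there is a polynomial $q$ of degree $d$ with $q(1)=1$ and $|q|\le2e^{-d\sqrt\beta/2}$ on $[0,1-\beta]$. Consequently, for $L\ge2$ and $\delta\in(0,1)$ there is a polynomial $\psi$ of degree $\lceil2\sqrt L\ln(2/\delta)\rceil$ with $\psi(0)=1$ and $|\psi|\le\delta$ on $[1,L]$.

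*Proof.* With $T_d$ the Chebyshev polynomial, take $q(y)=T_d\big(\frac y{1-\beta}\big)\big/T_d\big(\frac1{1-\beta}\big)$. The denominator is at least $\frac12(1+\sqrt\beta)^d\ge\frac12e^{d\sqrt\beta/2}$. For the second claim take $\beta=1/L$ and $\psi(z)=q(1-z/L)$. ∎

This already handles small budgets.

**Lemma 6.5.** Some $\Gamma=\exp(\mathcal O(\sqrt M\,\ell^2))$ is admissible.

*Proof.* See Appendix A.2. ∎

For large budgets, let $R$ be the set formed by $\lceil\varepsilon M\rceil$ independent uniform draws from $[K]$, and define
$$
w(X):=\mathbb E_R[f_R(X)]\le e^{-\varepsilon M|X|/K},\qquad \|\phi\|_w^2:=\mathbb E\big[w(X)\phi(X)^2\mid X\ne\emptyset\big].
$$
Large sets $X$ barely contribute to this norm. Lemma 6.4 will thus place all the functions $f_A$ near a subspace of small dimension. We have no control of $\operatorname{dep}$ on that subspace, so we replace it by a list of the functions $f_A$ themselves.

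**Lemma 6.6.** Let $\mathcal V$ be a finite nonempty subset of the unit ball of a Hilbert space, lying within distance $\delta$ of a subspace of dimension at most $n$, where $n\ge1$. Let $k:=\lceil n^2/\delta^4\rceil$. There are $u_1,\dots,u_k\in\mathcal V$, not necessarily distinct, such that every $u\in\mathcal V$ has coefficients $c\in\mathbb R^k$ with
$$
\Big\|u-\sum_ic_iu_i\Big\|^2+\|c\|_2^2\le4\delta^2 .
$$

*Proof.* See Appendix A.3. ∎

These approximations are accurate for $X'$, but they may be poor under the law of $X$ given $S$. The next lemma builds from them an upper bound that holds everywhere.

**Lemma 6.7.** Let $S=\{a_1,\dots,a_s\}$ be feasible, and let $S_i:=\{a_1,\dots,a_{i-1}\}$. For arbitrary real functions $p_1,\dots,p_s$ on $2^{[K]}$, define
$$
U_S:=\sum_{j\le s}h_{\{a_j\}}\Big(1-\sum_{i<j}h_{\{a_i\}}\,p_i\Big)^2 .
$$
Then $U_S(\emptyset)=0$ and, pointwise,
$$
0\le U_S-h_S\le M^2\sum_{i\le s}(f_{S_i}-p_i)^2 .
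$$

*Proof.* See Appendix A.4. ∎

Expanding $wU_S$ produces functions $f_Q$ for sets $Q$ that are too large to play. These cannot be informative unless some feasible set is.

**Lemma 6.8.** There is an absolute constant $\omega\in(0,1)$ such that, whenever $m>0$ and $|Q|\le3M$,
$$
\operatorname{dep}(f_Q)\le4m\big(\tau/m+e^{-M/6}\big)^\omega .
$$

*Proof.* See Appendix A.5. ∎

Together these lemmas give the bound we need.

**Lemma 6.9.** Some $\Gamma=\exp(\mathcal O(D\ell^4))$ is admissible.

*Proof.* See Appendix A.6. ∎

Theorem 4.1 follows from Lemmas 6.3 and 6.9.

## 7 FUTURE WORK

Is polynomial $(1-\varepsilon)$-regret possible for every $M$? Our bound is weakest near $M=\sqrt K$. One route is purely linear-algebraic. Suppose that, under every distribution of $X$, all the functions $f_A$ lie within $L^2$ distance $\delta$ of a subspace whose dimension is quasi-polynomial in $K/\delta$. Our proof would then give quasi-polynomial regret for all $M$. Does this statement hold? Can an explicit algorithm match Theorem 4.1 while using a coverage solver only as a black box?

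## A ANALYSIS PROOFS (PROOF OF THEOREM 4.1)

### A.1 Lemma 6.3

*Proof.* Consider the zero-sum game in which the adversary picks a feasible $S$ and sets $X_1,\dots,X_T$. The learner observes the bits $h_{A_t}(X_t)$ and pays
$$
\sum_t\big((1-6\varepsilon)h_S(X_t)-h_{A_t}(X_t)\big).
$$
A strategy for this game gives a learner for the original problem: feed it a Bernoulli variable of mean $r_t(A_t)$. By Lemma 2.3, this simulates play against independent draws $X_t\sim\nu_t$. Both players have finitely many deterministic strategies. By the minimax theorem, it suffices to bound the expected payment under an arbitrary known prior on $(S,X_1,\dots,X_T)$.

On trial $t$, apply Definition 6.1 to the law of $(S,X_t)$ given the history, obtaining $v_t$, $v_t^*$, $m_t$ and $\tau_t$. With probability $1-\varepsilon$ play a feasible set attaining $v_t^*$. Otherwise play a feasible set $Q_t$ attaining $\tau_t$. The conditional expected reward is at least $(1-\varepsilon)v_t^*$.

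Write $\mathbb E_t$ for expectation given the history. If $\tau_t>m_t/\Gamma$ or $m_t=0$, then $\mathbb E_t[h_S(X_t)]\le m_t\le\Gamma\tau_t$. Otherwise admissibility applies. In all cases,
$$
\mathbb E_t[h_S(X_t)]\le(1+4\varepsilon)v_t^*+\Gamma\tau_t.\tag{4}
$$

Let $\iota_t$ be the mutual information between $S$ and $h_{Q_t}(X_t)$ under the posterior. Put $a:=\mathbb E_t[h_{Q_t}(X_t)\mid S]$ and $p:=\mathbb E_t[a]\le v_t^*$. The Bernoulli divergence satisfies $\mathrm{kl}(a\|p)\ge(a-p)^2/(2(a+p))$. So, by Cauchy–Schwarz and with $0/0=0$,
$$
\tau_t^2=(\mathbb E_t|a-p|)^2\le\mathbb E_t\Big[\frac{(a-p)^2}{a+p}\Big]\,\mathbb E_t[a+p]\le4\iota_tv_t^* .
$$
It follows that $\Gamma\tau_t\le\varepsilon v_t^*+\Gamma^2\iota_t/\varepsilon$.

Given the history, $A_t$ is independent of $(S,X_t)$. The trial therefore reveals at least $\varepsilon\iota_t$ nats about $S$, and the chain rule gives $\varepsilon\,\mathbb E\sum_t\iota_t\le H(S)\le K$. Summing (4), we obtain
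$$
\mathbb E\sum_th_S(X_t)\le(1+5\varepsilon)\,\mathbb E\sum_tv_t^*+\frac{K\Gamma^2}{\varepsilon^2}.
$$
The claim follows since $(1-\varepsilon)/(1+5\varepsilon)\ge1-6\varepsilon$. ∎

### A.2 Lemma 6.5

*Proof.* Apply Lemma 6.4 with $L=M+1$ and $\delta=\varepsilon/K$, obtaining $\psi$ of degree $d=\mathcal O(\sqrt M\,\ell)$. Let $\phi_S(X):=1-\psi(|S\cap X|)$. Then $|\phi_S-h_S|\le\delta\,\mathbb 1[X\ne\emptyset]$.

With $\Delta$ the forward difference operator, Newton's formula gives
$$
\psi(|S\cap X|)=\sum_{I\subseteq S,\ |I|\le d}\Delta^{|I|}\psi(0)\;\mathbb 1[I\subseteq X].
$$
The coefficients are at most $2^d$ in absolute value, because $|\psi|\le1$ on $\{0,\dots,M\}$. Over all $S$, at most $(K+1)^d$ sets $I$ occur. Each is feasible, so $\operatorname{dep}(\mathbb 1[I\subseteq\cdot\,])\le2^d\tau$ by (1). Hence (3) yields
$$
\mathbb E[h_S(X)]\le\mathbb E[h_S(X')]+2\delta m+(4K+4)^d\tau .
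$$
Take $\Gamma=(4K+4)^d/\delta$. If $\tau\le m/\Gamma$, the right-hand side is at most $v^*+3\delta m\le(1+3\varepsilon)v^*$. ∎

### A.3 Lemma 6.6

*Proof.* Having chosen $u_1,\dots,u_j$, define
$$
E_j(u):=\min_{c\in\mathbb R^j}\Big\|u-\sum_{i\le j}c_iu_i\Big\|^2+\|c\|_2^2,
$$
and let $u_{j+1}$ maximize $E_j$ over $\mathcal V$. The values $E_j(u)$ lie in $[0,1]$ and do not increase with $j$. Let $E:=\max_{u\in\mathcal V}E_k(u)$, and let $G$ be the Gram matrix of $u_1,\dots,u_k$.

Append to each $u_j$ the $j$-th standard basis vector of $\mathbb R^k$. The extended vectors have Gram matrix $\mathrm{Id}+G$. The squared distance from the $(j+1)$-th of them to the span of its predecessors is $1+E_j(u_{j+1})\ge1+E$. Therefore $\det(\mathrm{Id}+G)\ge(1+E)^k$.

Projecting onto the given subspace and its orthogonal complement gives $G=G_1+G_2$, with both terms positive semidefinite. Here $G_1$ has rank at most $n$ and trace at most $k$, and $\operatorname{tr}G_2\le k\delta^2$. By concavity of the log-determinant,
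$$
\ln\det(\mathrm{Id}+G)\le\ln\det(\mathrm{Id}+G_1)+\operatorname{tr}G_2\le n\ln(1+k)+k\delta^2\le2k\delta^2 ,
$$
where the last step uses $\ln(1+k)\le\sqrt k$. Thus $E/2\le\ln(1+E)\le2\delta^2$. ∎

### A.4 Lemma 6.7

*Proof.* Write $x_i:=h_{\{a_i\}}$. Considering the first element of $S$ that lies in $X$ gives
$$
h_S=\sum_jx_jf_{S_j},\qquad 1-f_{S_j}=\sum_{i<j}x_if_{S_i}.
$$
We claim that
$$
\Big(1-\sum_{i<j}x_ip_i\Big)^2-f_{S_j}=\Big(\sum_{i<j}x_i(f_{S_i}-p_i)\Big)^2 .
$$
If $f_{S_j}=1$, then $x_i=0$ for all $i<j$, and both sides vanish. If $f_{S_j}=0$, then $\sum_{i<j}x_if_{S_i}=1$, and the two squares coincide.

Multiply by $x_j$ and sum over $j$. This shows that $U_S-h_S\ge0$. By Cauchy–Schwarz, each of the at most $M$ summands is at most $M\sum_i(f_{S_i}-p_i)^2$. Finally, every $x_j$ vanishes at $X=\emptyset$. ∎

### A.5 Lemma 6.8

We use the two-constants theorem (Ransford, 1995, Section 4.3) on the unit disc slit along $[5/6,1]$. Let $\omega\in(0,1)$ be the harmonic measure of the slit seen from $0$. If a polynomial $F$ satisfies $|F|\le b$ on the closed unit disc and $|F|\le b\lambda$ on $[5/6,1]$, the theorem gives $|F(0)|\le b\lambda^\omega$.

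*Proof.* Let $\sigma(S)$ be the sign of $\mathbb E[f_Q(X)\mid S]-\mathbb E[f_Q(X)]$, and define the polynomial
$$
F(z):=\mathbb E\Big[\sigma(S)\big(z^{|Q\cap X|}-z^{|Q\cap X'|}\big)\Big].
$$
Then $F(0)=\operatorname{dep}(f_Q)$. For $|z|\le1$ we have $|z^{|Q\cap X|}-1|\le2\cdot\mathbb 1[X\ne\emptyset]$, so $|F(z)|\le4m$.

Now let $z\in[5/6,1]$, and form $A$ by keeping each element of $Q$ independently with probability $1-z$. Then $z^{|Q\cap X|}=\mathbb E_A[f_A(X)]$. Since $\mathbb E|A|\le M/2$, the Chernoff bound gives $\mathbb P[|A|>M]\le e^{-M/6}$. Hence
$$
|F(z)|\le\mathbb E_A[\operatorname{dep}(f_A)]\le\tau+2me^{-M/6}.
$$
Apply the two-constants theorem with $b=4m$ and $\lambda=\tau/m+e^{-M/6}$. ∎

### A.6 Lemma 6.9

*Proof.* Let $C_0\ge6$ be an absolute constant, chosen below. If $M\le C_0D^2\ell^4$, Lemma 6.5 gives the result. So assume $M>C_0D^2\ell^4$. Then $D^2=K/(\varepsilon M)<M$, which implies $\varepsilon M>1$ and $|R|\le2\varepsilon M\le M/2$.

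*Step 1: the list.* Put $\delta:=\varepsilon/(2K^2)$ and $L:=\lceil2D^2\ln(1/\delta)\rceil$, so that $w(X)\le\delta^2$ when $|X|>L$. Let $\psi$ be given by Lemma 6.4. Its degree is $d=\mathcal O(D\ell^{3/2})$. For all $A$ and $X$,
$$
w(X)\Big(f_A(X)-\psi(|A\cap X|)\,\mathbb 1[|X|\le L]\Big)^2\le\delta^2 .
$$
These approximating functions lie in the span of the functions $\mathbb 1[I\subseteq X]\,\mathbb 1[|X|\le L]$ with $|I|\le d$. This span has dimension at most $n:=(K+1)^d$.

Apply Lemma 6.6 to $\{f_A:|A|\le M\}$ with the norm $\|\cdot\|_w$, identifying functions at distance zero. We obtain feasible sets $Q_1,\dots,Q_k$ with $\ln k=\mathcal O(D\ell^{5/2})$. For each feasible $A$ we also obtain a function
$$
p_A=\sum_{i\le k}c_{A,i}f_{Q_i},\qquad|c_{A,i}|\le1,\qquad\|f_A-p_A\|_w^2\le4\delta^2 .
$$
The list depends only on the law of $X$.

*Step 2: the upper bound.* For each feasible $S$, listed in increasing order, define $U_S$ by Lemma 6.7 with $p_i:=p_{S_i}$. Since $X'$ is independent of $S$ and $m\le Kv^*$,
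$$
\mathbb E\big[w(X')\,(U_S-h_S)(X')\big]\le4M^3\delta^2m\le\varepsilon v^*.\tag{5}
$$

*Step 3: replacing $X$ by $X'$.* Put $Q_0:=\emptyset$. By (1), $U_S$ is a linear combination of functions $f_Q$ with $Q=Q_i\cup Q_j\cup Z$, where $0\le i,j\le k$ and $|Z|\le3$. This family does not depend on $S$, and its size is at most $(k+1)^2(K+1)^3\le32k^2K^3$. The absolute values of the coefficients sum to at most $2M(1+2Mk)^2\le18k^2K^3$.

For each such $Q$ we have $wf_Q=\mathbb E_R[f_{Q\cup R}]$ and $|Q\cup R|\le2M+3+M/2\le3M$. Let $W:=576k^4K^6$. By (3) and Lemma 6.8,
$$
\big|\mathbb E[(wU_S)(X)]-\mathbb E[(wU_S)(X')]\big|\le4Wm\big(\tau/m+e^{-M/6}\big)^\omega.\tag{6}
$$
Define $\Gamma:=2(4WK/\varepsilon)^{1/\omega}$, so that $\ln\Gamma=\mathcal O(D\ell^{5/2})$ with a constant independent of $C_0$. Choose $C_0$ large enough that $e^{-M/6}\le1/\Gamma$. If $\tau\le m/\Gamma$, the right-hand side of (6) is then at most $\varepsilon m/K\le\varepsilon v^*$.

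*Step 4: conclusion.* Since $h_S\le1$ and $h_S\le U_S$, we have $h_S\le1-w+wU_S$ pointwise. Using (6) and then (5),
$$
\mathbb E[h_S(X)]\le\mathbb E\big[(1-w+wh_S)(X')\big]+2\varepsilon v^*=\mathbb E[v(S\cup R)]+2\varepsilon v^* .
$$
The equality holds because $1-w+wh_S=1-wf_S=\mathbb E_R[h_{S\cup R}]$.

If $|Q|>M$ and $Q$ meets $X$, then a uniformly random $M$-subset of $Q$ meets $X$ with probability at least $M/|Q|$. Hence $v(Q)\le(|Q|/M)v^*$, and so $v(S\cup R)\le(1+2\varepsilon)v^*$. This gives $\mathbb E[h_S(X)]\le(1+4\varepsilon)v^*$. ∎

## B PROOF OF THEOREM 4.2

*Proof.* Let $\kappa:=1-1/M$ and $s:=\lfloor\varepsilon M\rfloor$. Define
$$
\varphi(i):=\begin{cases}\kappa^i&\text{if }i\le s,\\ \kappa^s\big(1-(i-s)/M\big)&\text{if }i\ge s.\end{cases}
$$
For an $M$-set $S$, let $r_S(A):=1-\kappa^{|A\setminus S|}\varphi(|A\cap S|)$.

On $\{0,\dots,M\}$, both $\varphi(i)$ and $\varphi(i)-\varphi(i+1)=\kappa^{\min(i,s)}/M$ are nonnegative and nonincreasing. Hence $r_S$ is monotone and submodular, with values in $[0,1]$. Moreover $r_S(S)=1-\kappa^ss/M\ge1-\varepsilon$.

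For pseudo-concavity, fix $A$. It suffices to show that the matrix with entries $1-r_S(A\cup\{a,b\})$ is positive semidefinite. By the Schur product theorem we may treat its two factors separately. The first factor is $\mathbb E[f_A(X)f_{\{a\}}(X)f_{\{b\}}(X)]$, where $X$ contains each arm outside $S$ independently with probability $1/M$. This is positive semidefinite.

The second factor is a nonnegative constant if $S\subseteq A$. Otherwise let $i:=|A\cap S|<M$ and $\lambda:=\varphi(i+1)-\varphi(i+2)$. For $x\in\mathbb R^K$, let $\sigma$ be the sum of its entries over $S\setminus A$, and let $\sigma_0$ be the sum of the remaining entries. The quadratic form equals
$$
\varphi(i)\sigma_0^2+2\varphi(i+1)\sigma_0\sigma+\varphi(i+2)\sigma^2+\lambda\sum_{a\in S\setminus A}x_a^2 .
$$
The last sum is at least $\sigma^2/(M-i)$, and $\varphi(i)>0$. So it suffices to check that
$$
\varphi(i)\Big(\varphi(i+2)+\frac\lambda{M-i}\Big)\ge\varphi(i+1)^2 .
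$$
For $i<s$ we have $\varphi(i)\varphi(i+2)=\varphi(i+1)^2$. For $i\ge s$ we have $\varphi(i)\varphi(i+2)=\varphi(i+1)^2-\lambda^2$ and $\varphi(i)=\lambda(M-i+s)$. The inequality holds in both cases.

Now draw $S$ uniformly. If $|A\cap S|\le s$, then $r_S(A)=1-\kappa^{|A|}$, which is at most $\gamma_M$ for feasible $A$. For a fixed feasible $A$,
$$
\mathbb P[|A\cap S|>s]\le\binom M{s+1}\Big(\frac MK\Big)^{s+1}\le\Big(\frac{eM}{\varepsilon K}\Big)^{\varepsilon M}.
$$
Run the learner on the function $A\mapsto1-\kappa^{|A|}$, which does not depend on $S$. With probability at least $1-\varepsilon$, all $T$ sets played satisfy $|A_t\cap S|\le s$, and then the run on $r_S$ is identical. The expected total reward, averaged over $S$, is therefore at most $(\gamma_M+\varepsilon)T$. The same bound holds for some fixed $S$. ∎

## C PROOFS FOR LINEAR BUDGETS

### C.1 Lemma 5.1

*Proof.* Let $d$ be a constant chosen below, and let $b:=\lceil cK/(4d)\rceil$. Take $K_0$ large enough that $2db+L\le cK$ for all $K\ge K_0$. Let $q$ be the polynomial of degree $d$ from Lemma 6.4 with $\beta=c/(8d)$, and write
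$$
P(y):=y^dq(y)=\sum_{j=d}^{2d}p_jy^j .
$$
Given $I$, draw $j$ uniformly from $\{d,\dots,2d\}$ and, independently, a uniform subset $J\subseteq I$. Form $A_I$ by adding to $J$ the results of $jb$ independent uniform draws from $[K]\setminus I$. This set is feasible. Let
$$
\xi_I:=-(d+1)\,2^{|I|}(-1)^{|J|}p_j,
$$
which is bounded by the constant $B:=(d+1)2^L\max_j|p_j|$.

Since $I\ne\emptyset$, we have $\mathbb E[\xi_I]=0$. So, by (1), for every fixed $X$,
$$
\mathbb E[\xi_Ih_{A_I}(X)]=-\mathbb E[\xi_If_{A_I}(X)]=\mathbb 1[I\subseteq X]\,P(y),\qquad y:=\Big(1-\frac{|X\setminus I|}{K-|I|}\Big)^b .
$$
This equals $1$ if $X=I$, and $0$ if $I\not\subseteq X$. If $I\subsetneq X$, then $y\le e^{-c|X\setminus I|/(4d)}\le1-\beta$, and hence
$$
|P(y)|\le2e^{-\sqrt{cd/32}}\,e^{-c(|X|-L)/4}.
$$
A set $X$ has at most $|X|^L$ subsets in $\mathcal I$. Therefore
$$
\sum_{I\in\mathcal I}\big|\mathbb E[\xi_Ih_{A_I}(X)]-\mathbb 1[X=I]\big|\le2e^{-\sqrt{cd/32}}\,\sup_{x\ge1}x^Le^{-c(x-L)/4}.
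$$
The supremum is finite and depends only on $c$ and $\varepsilon$. Choose $d$ so that the right-hand side is at most $\delta$. The left-hand side vanishes for $X=\emptyset$. Averaging over $X\sim\nu$ proves the lemma, since $\nu(X\ne\emptyset)=r([K])$. ∎

### C.2 Lemma 5.2

*Proof.* Start from $y=\tilde y$, with $\pi$ concentrated on $\emptyset$. Throughout, write $\bar x:=\mathbb E_{S\sim\pi}\chi(S)$, and let $u:=(y-\bar x)_+$ be the coordinatewise positive part. Put $\lambda:=\delta^2/(2n)$. While $\|u\|_2>\delta$, call the oracle with weights $u$. Let $S'$ be its answer and $x:=\chi(S')$.

*Case 1: $u\cdot(y-x)\ge\|u\|_2^2/2$.* Replace $y$ by $y-u/2$, which stays in $[0,1]^{\mathcal I}$. For $z=\alpha\chi(S)$ with $S$ feasible, the oracle guarantees $u\cdot z\le u\cdot x$. Thus
$$
\|y-u/2-z\|_2^2=\|y-z\|_2^2-u\cdot(y-z)+\tfrac14\|u\|_2^2\le\|y-z\|_2^2 .
$$
The vector $u$ is halved.

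*Case 2: $u\cdot(y-x)<\|u\|_2^2/2$.* Since $u\cdot(y-\bar x)=\|u\|_2^2$, we have $u\cdot(x-\bar x)>\|u\|_2^2/2$. Mix the point mass at $S'$ into $\pi$ with weight $\lambda$. The new value of $\|u\|_2^2$ is at most
$$
\|u-\lambda(x-\bar x)\|_2^2\le\|u\|_2^2-\lambda\delta^2+\lambda^2n=\|u\|_2^2-\frac{\delta^4}{4n}.
$$

In either case $\|u\|_2^2$ falls by at least $\delta^4/(4n)$. It starts at most $n$, so the loop ends after $\mathcal O(n^2/\delta^4)$ iterations. Only Case 1 changes $y$, which proves part 1. At termination $\|u\|_\infty\le\delta$, which proves part 2. ∎
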